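# Θ(n^{3/2}√log n) Edits Make All Maximal Clique Complexes Look Alike

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on the maximal clique complex separates many graphs that the Weisfeiler–Leman (WL) test cannot, and it was conjectured to be at least as expressive as WL. We ask how much of this power survives small changes to the input. We show that $O(n^{3/2}\sqrt{\log n})$ edits move every $n$-node graph into one and the same equivalence class of the cellular test (sCWL), and that this bound is optimal. For WL, $\Theta(n^2)$ edits are needed. In particular, the conjecture fails as badly as possible: sCWL confuses almost complete graphs with almost empty ones. We then consider the factored test (fCWL), which also uses the edges. It determines exactly the same linear combinations of subgraph counts as WL, so it cannot count triangles.

## 1 Introduction

The WL test bounds the expressive power of message-passing graph neural networks [2, 3]. One way around this bound is to lift the graph to a complex and exchange messages between its cells [4, 5]. To make such models scale, Vialle, Einizade, Malliaros and Giraldo [1] keep only the nodes and the maximal cliques. Their sCWL test refines colors along node–clique incidences, and their fCWL test also refines along edges.

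Both tests separate some strongly regular graphs with equal parameters, and [1] conjectures that sCWL on maximal cliques separates every pair that WL does. However, maximality is fragile: one new node can absorb many maximal cliques or create many new ones. A list of separated pairs therefore does not tell us whether the tests see the large-scale structure of a graph. This raises two questions: (*i*) *how many edits does it take to make two arbitrary graphs indistinguishable on their maximal clique complexes*, and (*ii*) *which subgraph statistics do maximal cliques add to ordinary message passing?*

For the first question, we find the exact order of growth, including the logarithmic factor. The difficulty is that a node may lie in exponentially many maximal cliques, and color refinement notices a discrepancy of one. We equalize all these numbers exactly, including those of the nodes added along the way.

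For the second question, we show that a slightly perturbed blow-up of a graph has maximal cliques that reveal nothing beyond the WL colors of that graph.

Our contributions are:

- We prove that $\Theta(n^{3/2}\sqrt{\log n})$ edits are sufficient, and sometimes necessary, to make two $n$-node graphs sCWL-equivalent. One target class serves all graphs, and at most $\varepsilon n$ new nodes are needed, for any fixed $\varepsilon>0$.
- We show that $O(n^{5/3}\log^{1/3}n)$ edge edits suffice when the node set is fixed. Hence sCWL gives no nontrivial worst-case estimate of edge density.
- We classify the subgraph counts, and their linear combinations, that sCWL and fCWL determine. We prove an analogous result for parameters that can be estimated by sampling.

## 2 Related Work

WL equivalence is characterized by homomorphism counts from trees [6, 7]. Arvind et al. [8] classified the subgraph counts that WL determines, and Lanzinger and Barceló [9] treated linear combinations of counts throughout the WL hierarchy. Böker [10] characterized color refinement on hypergraphs by homomorphism counts from Berge-acyclic hypergraphs. His theorem applies to sCWL, but it concerns maps into the hypergraph of maximal cliques. It does not say which counts in the underlying graph can be recovered.

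Recent work measures how far apart equivalent graphs can be. Dahan et al. [11] give $k$-WL-equivalent graphs with $\Theta(n)$ nodes at edit distance at least $n^2/k$. Distances within WL classes are also studied in [12], which notes that they never exceed $\frac12\binom n2$. We show that a single sCWL class comes within $o(n^2)$ edits of every graph, so its diameter is $(1-o(1))\binom n2$.

The closest work is [1]. It proves its conjecture for graphs in which each edge lies in one maximal clique, and observes that overlapping cliques can obscure neighborhoods. Our constructions borrow two devices. The apex nodes in Appendix B.1 are the clique-whiskers of Cook and Nagel [13], taken in the complement graph. Appendix B.4 uses the standard trick of making a clique maximal by giving it a private node.

## 3 Preliminaries

**Notation.** Graphs are finite and simple and have no node features. We write $|G|$ for the number of nodes and $[m]=\{1,\dots,m\}$. The blow-up $G^{(m)}$ replaces each node by $m$ independent copies and each edge by a complete bipartite graph. The *density* of $F$ in $G$ is $\hom(F,G)/|G|^{|F|}$.

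**Definition 1 (Tests on the maximal clique complex [1]).** The cells are the nodes and the maximal cliques of $G$, and they start with a common color. In each round of **sCWL**, a clique hashes its color with the multiset of colors of its nodes. A node hashes its color with the multiset of colors of the maximal cliques containing it. The hash is injective and keeps these two kinds of input apart. In **fCWL**, a node also hashes the multiset of colors of its neighbors in $G$. Two graphs are *equivalent* under a test if their color histograms agree in every round.

A graph parameter is *determined* by a test if it takes equal values on equivalent graphs. The sCWL test is as expressive as the full cellular test of [4], and fCWL is at least as expressive as WL [1, Theorems 2 and 3]. The outputs of the CWN and sCWN models of [1] are determined by sCWL [1, Proposition 1]. Those of fCWN are determined by fCWL, by induction on the layers.

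**Definition 2 (Confusion radius).** An *edit* inserts or deletes an edge or an isolated node. For a test $T$, let $\rho_T(n)$ be the least $m$ such that any two $n$-node graphs can be made $T$-equivalent by at most $m$ edits to each.

WL and fCWL determine the number of edges, so their confusion radius is $\Theta(n^2)$. The proofs of the results below are in Appendix B.

## 4 Robust Expressivity of Maximal Clique Models

### 4.1 The Confusion Radius of sCWL

A small example shows what overlapping cliques can hide. Replace the nodes of a 4-cycle by cliques, and join consecutive cliques completely. Use sizes $(2,2,2,2)$ for one graph and $(1,3,1,3)$ for another. Both graphs have four maximal cliques of size four, with every node in two of them, so they are sCWL-equivalent. They have 20 and 18 edges. This already refutes the conjecture of [1], although the search reported there found no counterexample on at most nine nodes.

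Our main result measures the full extent of the loss.

**Theorem 1.** $\rho_{\mathrm{sCWL}}(n)=\Theta\big(n^{3/2}\sqrt{\log n}\big)$. *The lower bound holds for the pair formed by the complete and the edgeless graph.*

The upper bound holds for all graphs simultaneously, with control over the number of new nodes.

**Theorem 2.** *There is a constant $C$ such that the following holds for all sufficiently large $n$ and all $1\le t\le(n/\ln n)^{1/3}$. Every $n$-node graph $G$ can be turned into a graph $G^*$ by inserting at most $Cn/t$ nodes and editing at most $Cn^{3/2}\sqrt{t\ln n}$ edges, in such a way that all the graphs $G^*$ are sCWL-equivalent.*

The proof arranges the nodes in a grid with $L$ rows. For constant $t$, deleting $O(n^2\log n/L+nL)$ edges and completing the grid leaves $2^{O(L)}$ maximal cliques, all of size $L$. Each node then needs a correction of $O(L)$ bits, and symmetric gadgets supply these corrections with $O(nL)$ edges in total. The two costs balance at $L=\sqrt{n\log n}$.

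New nodes can be avoided at the price of a larger exponent.

**Corollary 1.** *For every $n$, some sCWL class of $n$-node graphs can be reached from every $n$-node graph by $O(n^{5/3}\log^{1/3}n)$ edge edits. In particular, this class contains graphs of edge density $o(1)$ and graphs of edge density $1-o(1)$.*

Thus any estimate of edge density computed by an sCWN on the maximal clique complex has worst-case error at least $\frac12-o(1)$, whatever its depth and width. The constant guess $\frac12$ does asymptotically as well.

### 4.2 Counting with fCWL

The factored test recovers the number of edges. We next show that, near a blow-up, the maximal cliques can be made to contribute nothing further.

**Theorem 3.** *For every $n$-node graph $G$ and integer $s\ge2$, put $m=s(2s)^n$ and $N=nm$. There is a graph $G^{[s]}$, obtained from $G^{(m)}$ by inserting at most $N/s$ nodes and $N^2/s$ edges, with the following properties:*

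1. *If $|G|=|H|$, then $G^{[s]}$ and $H^{[s]}$ are sCWL-equivalent.*
2. *If $G$ and $H$ are WL-equivalent, then $G^{[s]}$ and $H^{[s]}$ are fCWL-equivalent.*
3. *Every maximal clique of $G^{[s]}$ is the closed neighborhood of a node.*

A *motif parameter* is a finite linear combination of functions $\hom(F,\cdot)$. All subgraph counts and induced subgraph counts have this form [14].

**Corollary 2.** *A motif parameter is determined by sCWL if and only if it depends only on the number of nodes. It is determined by fCWL if and only if it is determined by WL.*

For a pattern $F$ without isolated nodes, WL determines the number of subgraphs isomorphic to $F$ exactly when $F$ is a star or a pair of disjoint edges [8, Theorem 2.3]. The same list is therefore complete for fCWL. In particular, fCWL does not count cliques of any fixed size $r\ge3$. The ordinary clique lifting [5] counts them directly, as cells.

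Call a parameter $p$ *estimable* if $p(G_j)$ converges whenever $|G_j|\to\infty$ and the density of every fixed graph in $G_j$ converges. For bounded parameters, this is equivalent to being approximable from a random induced subgraph of constant size [15].

**Corollary 3.** *Let $p$ be estimable. If sCWL determines $p$, then $p(G)$ tends to a constant as $|G|\to\infty$. If fCWL determines $p$, then $p(G)-\hat p(G)\to0$ as $|G|\to\infty$ for some parameter $\hat p$ determined by WL.*

**Remark 1.** The CliqueWalk sampler of [1] greedily extends a starting node to a maximal clique. By property 3, one untruncated walk per node finds every maximal clique of $G^{[s]}$. If repeated samples are merged, Theorem 3 therefore holds for the sampled complexes with probability one.

### 4.3 Limitations

These are worst-case results for graphs without features. Theorem 1 is uninformative for sparse graphs, whose edges can all be deleted within the budget. Our construction uses exact clique counts, and we do not claim that the edits can be found efficiently. When the node set is fixed, the optimal exponent lies between $3/2$ and $5/3$ and remains open.

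## 5 Conclusion

The confusion radius of message passing on maximal cliques is $\Theta(n^{3/2}\sqrt{\log n})$, compared with $\Theta(n^2)$ for message passing on edges. Restoring the edges restores the motif parameters of WL and no others. Models that need guarantees on subgraph statistics must therefore use more than node–clique incidences and adjacency, for example small non-maximal cliques.

# Appendix

## A Equitable Partitions

We certify equivalence with the following standard criterion.

**Lemma 1.** *Partition the nodes of $G$, and separately its maximal cliques, into classes. Do the same for $H$, with the same class names and sizes. Suppose that, for any classes $X$ and $Y$, the number of members of $Y$ incident to a member of $X$ depends only on $(X,Y)$ and is the same in both graphs. Then $G$ and $H$ are sCWL-equivalent. If this also holds for adjacency between node classes, they are fCWL-equivalent.*

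*Proof.* By induction on the round, the color of a cell depends only on the name of its class. ∎

We also use the usual description of WL equivalence. If $G$ and $H$ are WL-equivalent, their stable color classes $V_1,V_2,\dots$ have the same sizes $n_a$ in both graphs. Moreover, a node of $V_a$ has a number $d_{ab}$ of neighbors in $V_b$ that depends only on $a$ and $b$ and is the same in both graphs.

## B Proofs

### B.1 Proof of Theorem 2

Suppose the nodes of a graph are partitioned into independent sets, called *rows*. A *transversal* is a clique that meets every row. The graph is *pure* if every clique lies in a transversal.

**Lemma 2 (Padding).** *Let $L\ge2$, and let $c$ be an integer with $15\cdot4^{L-1}-3\le c\le4^{L+1}$. There is a pure graph on $[L]\times[12]$, with $L$ rows, whose twelve columns are cliques and which has exactly $c$ transversals.*

*Proof.* Start with one row, which has $c_1=12$ transversals. When adding row $j+1$, join its first four nodes to all earlier nodes. Join each of its other eight nodes to the earlier nodes of its own column, and optionally to $(j,1)$.

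The node $(j,1)$ is adjacent to all nodes in rows before $j$. So the neighborhood of each of these eight nodes is pure on the first $j$ rows. It has one transversal, or two if the option is used. Purity is therefore preserved, and we can obtain $c_{j+1}=4c_j+e$ for any $e\in\{8,\dots,16\}$.

Thus $c_2$ can be any integer in $[56,64]$. If $c_j$ can be any integer in $[a,b]$, then $c_{j+1}$ can be any integer in $[4a+8,4b+16]$. The claim follows by induction. ∎

Next we define a symmetric graph $A$ in which all the weights $1,2,\dots,2^k$ occur. For $c\in\mathbb Z_{3k}$, let $J_c=\{c,\dots,c+k-1\}$. The nodes of $A$ form three sets
$$Q=\{q_{a,s}\},\qquad Y=\{y_{c,s}\},\qquad Z=\{z_{e,s}\},$$
with *positions* $a,c,e\in\mathbb Z_{3k}$ and *signs* $s\in\{0,1\}$. The edges are exactly the following:

- $q_{a,s}\sim q_{a',s'}$ when $a\ne a'$ and their cyclic distance is less than $k$;
- $y_{c,s}\sim q_{a,s'}$ when $a\in J_c$;
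- $z_{e,s}\sim q_{a,s'}$ when $a\notin J_e$ or $s'=s$;
- $y\sim z$ for all $y\in Y$ and $z\in Z$.

A clique of $A$ is *full* if it has $k$ nodes in $Q$, one in $Y$ and one in $Z$. Put $z^*=z_{0,0}$.

**Lemma 3 (Weights).**

*(a) Every clique of $A$ lies in a full clique. If the clique avoids $z^*$, the full clique can be chosen to avoid $z^*$.*

*(b) The automorphisms of $A$ that preserve $Q$, $Y$ and $Z$ are transitive on each of these sets. Exchanging $y_{c,0}$ with $y_{c,1}$ is an automorphism.*

*(c) The full cliques containing $y_{c,s}$ and $z^*$ are obtained by taking sign $0$ on $J_c\cap J_0$ and arbitrary signs on $J_c\setminus J_0$. For $-k\le c\le k$, there are $2^{|c|}$ of them.*

*Proof.* (a) Consider positions at pairwise cyclic distance less than $k$. Translate one of them to $0$ and represent all of them in $(-k,k)$. An integer difference in $[k,2k-2]$ would give cyclic distance at least $k$. Hence the positions of the $Q$-nodes of a clique lie in some $J_c$.

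If the clique contains a $Y$-node, take $c$ to be its position. Otherwise, add $y_{c,0}$. If the clique contains a node $z_{e,s}$, fill each vacant position $a\in J_c$ with $q_{a,s}$. Otherwise, fill the vacant positions arbitrarily and add $z_{c+k,1}\ne z^*$. This is allowed because $J_c\cap J_{c+k}=\emptyset$.

(b) Shifting all positions and flipping all signs are automorphisms. The nodes $y_{c,0}$ and $y_{c,1}$ have the same neighbors.

(c) This follows from the definition and from $|J_c\setminus J_0|=|c|$. ∎

We now construct $G^*$. Rounding $t$ down changes only the constant $C$, so assume that $t$ is a power of two. Set
$$L=\Big\lceil\sqrt{n\ln n/t}\,\Big\rceil,\qquad M=4^{L+1},\qquad k=2L+3,\qquad D_0=\lceil n/L\rceil.$$
Let $D$ be the least multiple of $6t$ that is at least $D_0+200t$, and define $\ell$ by $t2^\ell=M$. The bound on $t$ gives $L\ge n^{1/3}$ and $tL=O(n/t)$. For large $n$ we have $1\le\ell\le k$.

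**Step 1: the grid.** The *grid* is $[L]\times\mathbb Z_D$, with $L$ rows and $D$ columns. Place the nodes of $G$ in the *data columns* $0,\dots,D_0-1$, and fill all other places with new nodes. The 25 columns $D_0+6th$, for $h\in[25]$, are *special*. Split the rows into $\beta=\lfloor L/(4\ln n)\rfloor$ *bands* of $O(\ln n)$ rows each.

The grid receives exactly the following edges.

- *Short edges* join all pairs of nodes in different rows whose columns have cyclic distance at most $1$.
- An edge of $G$ is kept if its ends lie in different bands and their columns have cyclic distance at least $6t$.
- The first special column is the *apex column*. Each of its nodes is joined to all nodes of the data columns in other rows.
- The other special columns carry two graphs $P_0$ and $P_1$ from Lemma 2, on twelve columns each. We choose them below.

Call an edge *long* if it is not short. The ends of a long edge lie in columns at cyclic distance at least $6t$. Every row is independent.

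Let $K$ be the graph induced by the data and apex columns. It is pure, because a clique that misses a row can be extended by the apex node of that row. Within one band, the data nodes of a transversal of $K$ are joined by short edges, so they lie in two consecutive columns. Once these columns are chosen, each row of the band has at most three options. The number $M_K$ of transversals of $K$ therefore satisfies
$$M_K\le D_0^{\beta}\,3^L\le(3e^{1/4})^L\le4^{L-1}$$
for large $n$, since $3e^{1/4}<3.86$.

By Lemma 2, we can choose $P_0$ with $M-M_K$ transversals and $P_1$ with $M$ transversals. Put $E_0=K\cup P_0$ and $E_1=P_1$. Each $E_s$ is a pure induced subgraph with exactly $M$ transversals, and no edge joins $E_0$ to $E_1$.

*Strip $x$* is the union of columns $x$ and $x+1$. It induces a complete $L$-partite graph with parts of size two. We will use the following fact.

> (∗) Every clique of the grid lies in a strip, in $E_0$, or in $E_1$.

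Indeed, a clique with only short edges lies in a strip. Otherwise it contains a long edge $uv$, which lies in some $E_s$. No node has short edges to both $u$ and $v$. So every other node of the clique has a long edge to one of them, and also lies in $E_s$.

**Step 2: the gadgets.** Partition the strips into *groups*
$$\{6tw+r+3h:0\le h<2t\},\qquad 0\le w<D/(6t),\quad r\in\{0,1,2\}.$$
Columns from different strips of a group have cyclic distance between $2$ and $6t-2$. Hence the $2t$ strips of a group are disjoint and have no edges between them.

Split each group into two *halves* of $t$ strips. A *selection* in a half chooses one of the two nodes in each row of each of its strips. Every selection induces $t$ disjoint transversals with no edges between them.

For every half $U$, with $U'$ the other half of its group, create a *gadget* that *controls* $U$. It consists of a new copy of $A$ and two further nodes $b$ and $g$. Add the following edges.

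- Join $U$ completely to $z^*$ and to the neighbors of $z^*$ in $Q$.
- Join $U'$ completely to $Q\cup(Z\setminus\{z^*\})$.
- Join each $y\in Y$ to a selection in $U$ and to a selection in $U'$.
- Join $b$ to all of $Q\cup Z\cup U\cup U'$.
- Join $g$ to all of $Q\cup Y\cup Z$.

There are no edges between different gadgets. The selections are fixed in Step 6, and Steps 3–5 hold for every choice of them.

Consider three types of cliques. In each, $\sigma$ is a transversal of the grid and all other nodes come from one gadget.

| Type | Clique | Condition |
|---|---|---|
| I | $\sigma\cup\tau$ | $\tau$ is a full clique |
| II | $\sigma\cup\kappa\cup\{z,b\}$ | $\kappa\subseteq Q$ has $k$ nodes, and $z\in Z$ |
| III | $\tau\cup\{g\}$ | $\tau$ is a full clique |

The common grid neighbors of a full clique $\tau$ form a selection of its $Y$-node. This selection lies in $U$ if $z^*\in\tau$, and in $U'$ otherwise. So, at this point, every full clique lies in exactly $t$ cliques of type I.

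**Step 3: attaching $E_0$ and $E_1$.** Choose a group whose columns lie between $D_0+152t$ and $D_0+198t$. It is disjoint from $E_0\cup E_1$ and has no edges to it. In one of its two gadgets, the *exceptional* gadget, do the following for $s=0,1$. Remove all edges between $y_{-\ell,s}$ and $U$, and join $E_s$ completely to the full clique
$$\tau_s=\{y_{-\ell,s},z^*\}\cup\{q_{a,0}:a\in J_{-\ell}\cap J_0\}\cup\{q_{a,s}:a\in J_{-\ell}\setminus J_0\}.$$

By Lemma 3(c), this destroys $t2^\ell=M$ cliques of type I for each $s$. It creates $M$ new ones, namely $\sigma\cup\tau_s$ for the transversals $\sigma$ of $E_s$. The only gadget nodes affected are the following.

| Node | Cliques lost | Cliques gained |
|---|---|---|
| $y_{-\ell,s}$ | $M$ | $M$ |
| $z^*$, and $q_{a,0}$ with $a\in J_{-\ell}\cap J_0$ | $2M$ | $2M$ |
| $q_{a,s}$ with $a\in J_{-\ell}\setminus J_0$ | $2t2^{\ell-1}=M$ | $M$ |

So every gadget node remains in the same number of cliques of type I. The resulting graph is $G^*$.

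**Step 4: the maximal cliques of $G^*$ are exactly those of types I, II and III.** A clique meets at most one gadget. It has at most $L$ grid nodes, $k$ nodes of $Q$, one node of $Z$ and one node of $Y\cup\{b\}$. The node $g$ is adjacent neither to $b$ nor to the grid. Hence the cliques of the three types are maximal.

Conversely, we show that any clique $X$ extends to one of them. If $X$ lies in the grid, then by (∗) we can add a gadget node, namely some $b$ or a node of some $\tau_s$. So assume that $X$ meets a gadget.

The grid neighbors of this gadget lie in $U\cup U'$, or in $U\cup U'\cup E_0\cup E_1$ if it is exceptional. There are no edges between these sets, so the grid part of $X$ lies in one of them. There are three cases.

- *The grid part is nonempty and lies in $E_s$, and the gadget is exceptional.* The rest of $X$ lies in $\tau_s$. Since $E_s$ is pure, $X$ extends to type I.
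- *The grid part is nonempty and lies in $U$ or $U'$.* By Lemma 3(a), extend $X\cap A$ to a full clique $\tau$ that contains $z^*$ in the first case and avoids it in the second. In the first case this is possible because $(X\cap A)\cup\{z^*\}$ is a clique. If $X$ contains a $Y$-node, its grid part lies in a transversal of that node's selection, and $X$ extends to type I. Otherwise, replace the $Y$-node of $\tau$ by $b$ and extend the grid part to a transversal of its strip. This gives type II.
- *The grid part is empty.* Extend $X\cap A$ to a full clique $\tau$. If $b\notin X$, then $X\subseteq\tau\cup\{g\}$. If $b\in X$, replace the $Y$-node of $\tau$ by $b$ and add a transversal of the half joined to its $Z$-node. This gives type II.

**Step 5: counts that do not depend on the selections.** Let $\Phi$ be the number of full cliques of $A$. Let $\Psi$ be the number of its cliques that consist of $k$ nodes of $Q$ and one node of $Z$. Use six node classes: the grid, and the $Q$-, $Y$-, $Z$-, $b$- and $g$-nodes of all gadgets.

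By Step 3, the number of type I cliques at a node of $A$ is $t$ times the number of full cliques at that node. Each clique counted by $\Psi$ lies in $t2^L$ cliques of type II. Each full clique lies in one clique of type III. By Lemma 3(b), the number of cliques of each type at a gadget node therefore depends only on its class, and not on $G$.

A half plays the role of $U$ in one gadget and of $U'$ in another. Together, these two gadgets put each node of the half in $2^{L-1}\Psi$ cliques of type II. Every grid node lies in two strips, so it lies in $2^L\Psi$ cliques of type II. It lies in none of type III.

**Step 6: balancing type I on the grid.** Start with the selections in which $y_{c,s}$ chooses column $x+s$ of strip $x$, in both halves. Then exactly one of $y_{c,0}$ and $y_{c,1}$ selects any given node of a half. By Lemma 3(b), before the change in Step 3, the two gadgets attached to a half put each of its nodes in $\Phi/2$ cliques of type I. Every grid node was thus in exactly $\Phi$ of them.

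After Step 3, let node $(j,x)$ lie in $\Phi+\delta(j,x)$ cliques of type I. Define
$$\varphi(j,x)=\sum_{x'=0}^{x}\delta(j,x'),\qquad 0\le x<D.$$
Step 3 destroyed $2M$ cliques of type I and created $2M$, and each of them has exactly one node in row $j$. Hence
$$\varphi(j,D-1)=0\qquad\text{and}\qquad|\varphi(j,x)|\le2M=2^k.$$

For each row $j$ and strip $x$, consider the gadget that controls the half containing this strip. Write $|\varphi(j,x)|$ as a sum of distinct powers $2^c$ with $0\le c\le k$. For each such $c$, change one selection in this gadget:

- If $\varphi(j,x)>0$, let $y_{c,0}$ select $(j,x+1)$ in place of $(j,x)$.
- If $\varphi(j,x)<0$, let $y_{c,1}$ select $(j,x)$ in place of $(j,x+1)$.

These selections also exist in the exceptional gadget, because $-\ell\notin\{0,\dots,k\}$ in $\mathbb Z_{3k}$.

By Lemma 3(c), each change moves exactly $2^c$ cliques of type I from one node to the other. It leaves the count at every other node unchanged, whatever the other selections are. After all the changes, node $(j,x)$ lies in
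$$\Phi+\delta(j,x)-\varphi(j,x)+\varphi(j,x-1)=\Phi$$
cliques of type I, where $\varphi(j,-1)=\varphi(j,D-1)=0$.

The six node classes and the three clique types now satisfy Lemma 1, with all numbers depending only on $n$ and $t$. So all the graphs $G^*$ are sCWL-equivalent.

**Step 7: the cost.** The grid has $LD=n+O(tL)=O(n)$ nodes. There are $D/t$ gadgets with $18k+2$ nodes each. The number of new nodes is therefore $O(tL+n/t)=O(n/t)$.

A node of $G$ loses $O(D_0\ln n)$ edges within its band and $O(tL)$ edges to nearby columns. The short edges, the apex edges, the padding graphs and Step 3 add $O(nL)$ edges. Each gadget adds $O(tL^2)$ edges in Step 2, for a total of $O(DL^2)=O(nL)$. The number of edge edits is thus
$$O\big(n^2\ln n/L+ntL\big)=O\big(n^{3/2}\sqrt{t\ln n}\big).\qquad∎$$

### B.2 Proof of Theorem 1

The upper bound is Theorem 2 with $t=1$.

For the lower bound, let $n$ be large and put $\Delta=\lfloor\frac14\sqrt{n\ln n}\rfloor$. Let $G'$ and $H'$ arise from the complete and the edgeless graph on $n$ nodes, by at most $n\Delta/8$ edits each. We show that sCWL separates them.

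The sCWL color of a node $v$ determines
$$f(v)=\sum_{\sigma\ni v}2^{|\sigma|-1},$$
where the sum runs over maximal cliques. Every clique containing $v$ lies in a maximal one, and each $\sigma\setminus\{v\}$ is a subset of the neighborhood $N(v)$. Therefore
$$\#\{\text{cliques containing }v\}\le f(v)\le\sum_{T\subseteq N(v)}2^{|T|}=3^{\deg v}.$$

The graph $H'$ has at most $n\Delta/8$ edges. So at most $n/4$ of its nodes have degree above $\Delta$, and at most $n/4$ have $f(v)>3^\Delta$.

In $G'$, let $S$ be the set of original nodes that have lost at most $\Delta$ of their original edges. These nodes were not deleted, and $|S|\ge3n/4$. Put $h=\lfloor n/(4\Delta+4)\rfloor$. A clique in $S$ with at most $h$ nodes has at least
$$3n/4-h(\Delta+1)\ge n/2$$
common neighbors in $S$. Adding $h$ nodes one at a time, we find that each $v\in S$ lies in at least
$$\frac{(n/2)^h}{h!}\ge\Big(\frac n{2h}\Big)^h\ge(2\Delta)^h$$
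cliques. Finally,
$$h\ln(2\Delta)=\big(\tfrac12+o(1)\big)\sqrt{n\ln n},\qquad \Delta\ln3\le0.28\sqrt{n\ln n}.$$
So at least $3n/4$ nodes of $G'$ have $f(v)>3^\Delta$, and the color histograms differ. Hence $\rho_{\mathrm{sCWL}}(n)>n\Delta/8$. ∎

### B.3 Proof of Corollary 1

We may assume that $n$ is large. Put $n'=n-\lceil Cn^{2/3}\ln^{1/3}n\rceil$, with $C$ from Theorem 2. Isolate $n-n'$ nodes, which takes $O(n^{5/3}\ln^{1/3}n)$ edge deletions.

Apply Theorem 2 to the other $n'$ nodes with $t=(n'/\ln n')^{1/3}$. This takes $O(n^{5/3}\ln^{1/3}n)$ edge edits. It needs at most $Cn'/t\le n-n'$ new nodes, which we take from the isolated ones. The number of unused nodes does not depend on the input graph, so all resulting graphs are sCWL-equivalent. The last claim follows by starting from the edgeless and the complete graph. ∎

### B.4 Proof of Theorem 3

**Construction.** Let $V$ be the node set of $G$. Define a graph $\tilde G$ on $V\times\mathbb Z_s$ by joining $(u,i)$ and $(v,j)$ when $u\ne v$ and either $uv$ is an edge of $G$ or $i=j$. Every clique of $\tilde G$ projects injectively to $V$.

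For nonempty $S\subseteq V$, let $c_S\le s^n$ be the number of cliques that project onto $S$. The shift of $\mathbb Z_s$ is an automorphism, so each $(u,i)$ with $u\in S$ lies in exactly $c_S/s$ of them.

Let $\mathcal F$ be the multiset that contains every nonempty clique of $\tilde G$ once, together with $(s^n-c_S)/s$ further copies of the clique $S\times\{i\}$ for each $S$ and $i$. Then exactly $s^n$ members of $\mathcal F$ project onto $S$, and each $(u,i)$ with $u\in S$ lies in exactly $s^{n-1}$ of them. In particular, $|\mathcal F|<r:=(2s)^n$.

To form $G^{[s]}$, replace each node of $\tilde G$ by a clique of $r$ *old* nodes, and each edge by a complete bipartite graph. For each member $X$ of $\mathcal F$, add a *private* node adjacent exactly to the old nodes that replace the nodes of $X$.

**Cost.** The $N=nsr$ old nodes carry a copy of $G^{(sr)}=G^{(m)}$. Every other edge between old nodes lies within one of $s$ layers of $nr$ nodes, which gives at most $N^2/(2s)$ edges. There are fewer than $r\le N/s$ private nodes. They have at most $nr^2\le N^2/(2s)$ edges in total.

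**Maximal cliques.** The closed neighborhood of a private node is a clique, and is thus the only maximal clique containing that node. A nonempty clique of old nodes projects onto a member of $\mathcal F$, so a private node extends it. The maximal cliques therefore correspond bijectively to the members of $\mathcal F$. This proves property 3.

**Equivalence.** Fix a partition of $V$ into sets $V_a$ of sizes $n_a$. The *profile* of $S\subseteq V$ is the vector $\pi=(|S\cap V_a|)_a$. Classify each old node by the set $V_a$ over which it lies. Classify private nodes and maximal cliques by the profile of the corresponding projection $S$.

A maximal clique of profile $\pi$ contains $r\pi_a$ old nodes over $V_a$ and one private node, which has profile $\pi$. An old node over $u\in V_a$ lies in
$$s^{n-1}\cdot\#\{S\ni u:S\text{ has profile }\pi\}$$
maximal cliques of profile $\pi$. These numbers, and the class sizes, depend only on $s$, the class names and the sizes $n_a$. Lemma 1, applied to the partition with a single part, gives property 1.

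For property 2, use the stable WL partitions of $G$ and $H$. The adjacency numbers between old and private classes equal the incidence numbers just computed, and no two private nodes are adjacent. An old node over $V_a$ has
$$r\big((s-1)d_{ab}+n_b\big)-\mathbb 1_{a=b}$$
old neighbors over $V_b$. All these numbers agree for $G$ and $H$, so Lemma 1 gives fCWL equivalence. ∎

### B.5 Proof of Corollaries 2 and 3

Blow-ups preserve densities, and the insertions in Theorem 3 change the density of a fixed graph $F$ by $O_F(1/s)$. So, as $s\to\infty$, the density of $F$ in $G^{[s]}$ tends to its density in $G$.

**Corollary 2.** Both "if" statements are immediate. For the converses, let $p=\sum_F\alpha_F\hom(F,\cdot)$. We use induction on the largest order $h$ of a graph in the sum, the case of a constant $p$ being trivial. Let $p_h$ be the part of the sum with $|F|=h$. Then
$$\frac{p_h(G)}{|G|^h}=\lim_{s\to\infty}\frac{p(G^{[s]})}{|G^{[s]}|^h}.$$

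If fCWL determines $p$, then property 2 of Theorem 3 shows that WL determines $p_h$. So fCWL determines $p-p_h$, and by induction WL does too. Hence WL determines $p$.

If sCWL determines $p$, then property 1 shows that $p_h(G)$ depends only on $|G|$. So sCWL determines $p-p_h$, and the same induction applies. ∎

**Corollary 3.** Define $\hat p(G)=\lim_{m\to\infty}p(G^{(m)})$. The limit exists because $p$ is estimable.

We claim that $p(G)-\hat p(G)\to0$ as $|G|\to\infty$. Otherwise, there are $\varepsilon>0$ and graphs $G_j$ with $|G_j|\to\infty$ and $|p(G_j)-\hat p(G_j)|\ge\varepsilon$. Pass to a subsequence along which all densities converge. Choose a blow-up $B_j$ of $G_j$ with $|p(B_j)-\hat p(G_j)|<\varepsilon/2$. Along $G_1,B_1,G_2,B_2,\dots$ all densities converge but $p$ does not, a contradiction.

Interleaving the graphs $G^{[s]}$ with the blow-ups of $G$ shows in the same way that $\hat p(G)=\lim_s p(G^{[s]})$. If fCWL determines $p$, then WL determines $\hat p$, by property 2 of Theorem 3. If sCWL determines $p$, then $\hat p(G)$ depends only on $|G|$, by property 1. Since $\hat p$ is invariant under blow-ups, and any two graphs have blow-ups of equal order, $\hat p$ is then constant. ∎
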